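# THE SELF-ADAPTIVE STEPSIZE CAN DESTABILIZE THE REGULARIZED SPLIT PROXIMAL ALGORITHM: AN EXACT BOUNDEDNESS CRITERION

Claude

*Autonomous unpublished manuscript*

We determine all weights $\alpha_n,\beta_n\in(0,1)$, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, for which the inertial algorithm of Kumar, Thakur, Turcanu and Sharma has bounded iterates on every consistent convex problem. When $\inf\beta_n>0$ or the nonexpansive mapping in the algorithm is averaged, we also determine the weights that give strong convergence, and we settle both questions for constant and capped stepsizes. The answers differ. For some weights, constant and capped stepsizes converge strongly on every consistent convex problem, while the self-adaptive stepsize gives an unbounded sequence on an infinite dimensional problem whose linear operator is an isometry.

**Keywords:** Proximal split feasibility problem, self-adaptive stepsize, stability, strong convergence.

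**MSC2020:** 47H09, 47J25, 65K10

## 1. Introduction

The split feasibility problem of Censor and Elfving [4] asks for a point of one closed convex set whose image under a linear operator lies in another. In its proximal version, $f$ and $g$ are proper, lower semicontinuous convex functions on real Hilbert spaces $H_1$ and $H_2$, the operator $A:H_1\to H_2$ is bounded and linear, and one seeks a point of
$$\Omega=\{x\in\arg\min f:\ Ax\in\arg\min g\}.\tag{1.1}$$

Byrne's CQ algorithm [3] uses a constant stepsize below $2/\|A\|^2$. López et al. [8] replaced it by a stepsize of Polyak type, which does not involve $\|A\|$. Moudafi and Thakur [11] adapted this to (1.1). For $\lambda>0$, their step from a point $w_n$ is
$$y_n=\operatorname{prox}_{\lambda\mu_nf}(w_n-\mu_nA^*v_n),\qquad v_n=(I-\operatorname{prox}_{\lambda g})Aw_n,\tag{1.2}$$
where
$$\mu_n=\rho_n\frac{h_n+l_n}{\|A^*v_n\|^2+2l_n},\qquad h_n=\tfrac12\|v_n\|^2,\qquad l_n=\tfrac12\|w_n-\operatorname{prox}_{\lambda\mu_nf}w_n\|^2.\tag{1.3}$$

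Shehu and Ogbuisi [13] and Khuangsatung et al. [6] combined this step with a fixed point problem. Kumar, Thakur, Turcanu and Sharma [7] took $w_n$ to be an inertial extrapolation of $x_n$ and set
$$x_{n+1}=\alpha_n\gamma\psi(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nB]Sy_n.\tag{1.4}$$
Here $S$ is nonexpansive, $\psi$ is a contraction and $B$ is strongly positive.

The update (1.4) descends from Marino and Xu [10]. It is customarily studied under the condition $0<\liminf\beta_n\le\limsup\beta_n<1$, as in Yao [16]. Suzuki [14] found necessary and sufficient conditions on $\alpha_n$ for Halpern's method with a fixed amount of averaging. For other viscosity schemes, the recent preprint [17] gives sharp ratio conditions on vanishing parameters, and a sufficient condition for arbitrary schedules.

Theorem 3.1 of [7] claims strong convergence for every $\{\beta_n\}\subset(0,1)$. Its proof bounds $\|(1-\beta_n)I-\alpha_nB\|$ by a quantity that can be negative, and the claim is false in this generality. We determine how much of this freedom can be kept.

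The answer compares $\alpha_n$ with $1-\beta_n$ in two ways, defined in Section 2: step by step through a sequence $q_n$, and over blocks of steps through a sequence $r_n$. With $M$ denoting an upper mean on the time scale $\sum\alpha_n$, the necessary and sufficient conditions are as follows.

| Stepsize | Always bounded | Always strongly convergent to the target solution |
|---|---|---|
| self-adaptive | $M(q)=0$ | $M(q)=0$ and $r_n\to0$ |
| constant or capped | $M(r)=0$ | $r_n\to0$ |

The upper left entry needs no assumption on $\beta_n$. The other three assume that $\inf\beta_n>0$ or that $S$ is averaged. Under the same assumption, if $B$ is scalar and $r_n\to0$, we also find the critical value of $\rho_n$ separating convergence from blow-up.

The main point is the difference between the two rows. Steps of Polyak type need not be nonexpansive [1], and they can be unstable when the optimal value is underestimated [12]. Here the problem is consistent, and the step (1.2) never increases the distance to a solution. However, (1.4) reverses this step when $1-\beta_n$ is small compared with $\alpha_n$. We construct one problem on which, for longer and longer periods, the step is long exactly when it is reversed.

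## 2. Preliminaries

Throughout, $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $b_n=1-\beta_n$. An *interval* is a finite set of consecutive positive integers. For $J\subset\mathbb N$, its *mass* is $\alpha(J)=\sum_{n\in J}\alpha_n$, and $b(J)$ is defined likewise. The letter $C$ denotes constants that do not depend on the running index.

The *upper mean* of a bounded nonnegative sequence $p=\{p_n\}$ is
$$M(p)=\inf\Big\{\eta>0:\ \sup_J\sum_{n\in J}\alpha_n(p_n-\eta)<\infty\Big\},$$
where $J$ ranges over intervals. This is a discrete form of the Bohl exponent [5]. It is monotone, subadditive and positively homogeneous, and $M(p)\le\limsup p_n$. If $\eta<M(p)$, the sums above are unbounded even over intervals starting after any prescribed index.

Divide $\mathbb N$ into *epochs* as follows. Put $n_1=1$, and let $E_j=[n_j,n_{j+1})$ be the shortest interval starting at $n_j$ with $b(E_j)\ge1$. If there is none, $E_j=[n_j,\infty)$ is the last epoch. In both cases $b(E_j)<2$. Set
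$$a_j=\alpha(E_j),\qquad q_n=\min\{1,\alpha_n/b_n\},\qquad r_n=\min\{1,a_j\}\ \text{ for } n\in E_j.$$

Suppose that $M(r)=0$. Intervals on which $r_n=1$ then have bounded mass, so all epochs are finite and $\sup a_j<\infty$. Hence $a_j^2\le C\sum_{n\in E_j}\alpha_nr_n$, and
$$\sup_J\sum_{j\in J}(a_j^2-\eta a_j)<\infty\qquad\text{for every }\eta>0.\tag{2.1}$$

Recall that a proximal mapping and its complement are firmly nonexpansive. A mapping $S$ is *averaged* if $S=(1-a)I+aS'$ with $0<a<1$ and $S'$ nonexpansive. In that case
$$\|Sy-x\|^2\le\|y-x\|^2-\tfrac{1-a}{a}\|y-Sy\|^2\qquad(x\in\operatorname{Fix}S).$$

**Lemma 2.1** ([2]). *If $S$ is nonexpansive on a Hilbert space, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

The next lemma is a variant of Xu's lemma [15].

**Lemma 2.2.** *Let $t_j>0$ be bounded with $\sum t_j=\infty$. Let $\pi_j\in\mathbb R$ satisfy $\sup_J\sum_{j\in J}(\pi_j+\eta t_j)<\infty$ for some $\eta>0$. Suppose that $s_j\ge0$ and*
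$$s_{j+1}\le e^{\pi_j}s_j+t_j\zeta_j$$
*for large $j$. Then $\{s_j\}$ is bounded if $\sup\zeta_j<\infty$, and $s_j\to0$ if $\limsup\zeta_j\le0$.*

*Proof.* We have $\prod_{i\in J}e^{\pi_i}\le C\exp(-\eta\sum_{i\in J}t_i)$. Comparison with an integral gives
$$\sum_{i\le j}t_ie^{-\eta(t_{i+1}+\dots+t_j)}\le e^{\eta\sup t_i}/\eta.$$
Iterating from a large index $j_0$, we obtain $\limsup s_j\le C\sup_{i\ge j_0}\max\{\zeta_i,0\}$, with $C$ independent of $j_0$. $\square$

**Lemma 2.3.** *Assume that $M(r)=0$ and $M(p)>m>0$. Let $X_n\ge0$ satisfy*
$$X_{n+1}\le(1-\epsilon b_n+C\alpha_n)X_n+C\alpha_n\tag{2.2}$$
*for some $\epsilon\in(0,1]$. Then, for all $\nu,L>0$, there are arbitrarily late intervals $J$ such that*
$$\max_{n\in J}X_n\le\nu\qquad\text{and}\qquad\prod_{n\in J}\big(1+\alpha_n(p_n-m)\big)>L.$$

*Proof.* Put $Y_j=X_{n_j}$. Then $X_n\le C(Y_j+a_j)$ on $E_j$, and $Y_{j+1}\le e^{Ca_j-\epsilon}Y_j+Ca_j$. Since
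$$Ca_j-\epsilon\le-a_j+(C+1)^2a_j^2/(4\epsilon),$$
Lemma 2.2 and (2.1) show that $\{Y_j\}$, and hence $\{X_n\}$, is bounded. Thus
$$X_{n+1}\le(1-\epsilon b_n)X_n+C_1\alpha_n\tag{2.3}$$
for some $C_1$, and $Y_{j+1}\le e^{-\epsilon}Y_j+C_1a_j$. By convexity, $Y_{j+1}^2\le e^{-\epsilon}Y_j^2+Ca_j^2$. Summation over any interval gives $\sum Y_j^2\le C+C\sum a_j^2$. As $\sum_{n\in E_j}\alpha_nX_n\le C(Y_j^2+a_j^2)$, it follows from (2.1) that $M(X)=0$.

Let $\bar p=\sup p_n$. Fix $m'\in(m,M(p))$, $\ell>2$, $\vartheta\in(0,1)$ and $K>0$. The sums of $\alpha_n(p_n-m'-KX_n)$ over late intervals are unbounded above. Take an interval with sum greater than $\ell\bar p$, so late that $\alpha_n\le\vartheta$ on it. Cut it into pieces of mass in $[\ell,\ell+1)$ and a remainder of mass less than $\ell$. Some piece $J'$ has a nonnegative sum, so
$$\sum_{J'}\alpha_n(p_n-m')\ge0,\qquad\sum_{J'}\alpha_nX_n\le(\ell+1)\bar p/K.$$

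Obtain $J$ by deleting from $J'$ its shortest initial part of mass at least $1$. Each $n\in J$ is immediately preceded by a subinterval of $J'$ of mass in $[\vartheta,2\vartheta]$. On this subinterval $X_i\ge X_n-2C_1\vartheta$, by (2.3). Hence
$$X_n\le2C_1\vartheta+\frac{(\ell+1)\bar p}{K\vartheta}\qquad(n\in J).$$
For large $n$ we have $\log(1+\alpha_n(p_n-m))\ge\alpha_n(p_n-\frac{m+m'}2)$. The logarithm of the product over $J$ is therefore at least $\frac12(m'-m)(\ell-2)-2\bar p$. It remains to choose $\ell$ large, then $\vartheta$ small, and then $K$ large. $\square$

## 3. Main Results

In addition to $f,g,A$ and $\lambda$, the data consist of:

- a nonexpansive mapping $S:H_1\to H_1$;
- a bounded linear operator $B$, not necessarily self-adjoint, with $\langle Bx,x\rangle\ge\tau\|x\|^2$;
- a contraction $\psi$ with constant $\delta\in(0,1)$, and $\gamma>0$ such that $m:=\tau-\gamma\delta>0$.

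In [7], $S=kI+(1-k)T$ for a $k$-strict pseudocontraction $T$. These are exactly the nonexpansive mappings, and $\operatorname{Fix}S=\operatorname{Fix}T$. We use the following conditions.

- (C1) $\Gamma:=\operatorname{Fix}S\cap\Omega\ne\emptyset$.
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (C3) $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|\le\sigma_n$, where $\sigma_n/\alpha_n\to0$.
- (C4) For some $\varepsilon>0$, $\ \varepsilon\le\rho_n\le\frac{4h_n}{h_n+l_n}-\varepsilon$ whenever (1.3) is used.
- (C5) Either $\inf\beta_n>0$ or $S$ is averaged.

The first four are those of [7], with its inertial safeguard included in (C3) and with the misprinted argument $Aw_n$ of $\operatorname{prox}_{\lambda\mu_nf}$ read as $w_n$. Condition (C5) can always be arranged by slightly increasing $k$.

The operator $G=B-\gamma\psi$ is Lipschitz and $m$-strongly monotone. Hence there is a unique $x^*\in\Gamma$ with
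$$\langle Gx^*,x-x^*\rangle\ge0\qquad(x\in\Gamma).\tag{3.1}$$

**Algorithm 3.1.** *Choose $x_0,x_1\in H_1$. Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, and compute $y_n$ and $x_{n+1}$ from (1.2) and (1.4). One of the following stepsizes is used throughout.*

- *Self-adaptive, as in [7]: $\mu_n$ is any positive solution of (1.3). If $w_n\in\Omega$, put $\mu_n=1$.*
- *Capped: $\mu_n$ is the minimum of the self-adaptive value and a fixed $\bar\mu>0$.*
- *Constant: $\mu_n=\mu>0$, where $\mu\|A\|^2<2$.*

The weights $\alpha_n,\beta_n$ are regarded as fixed. A *run* is a sequence generated by Algorithm 3.1 for some choice of the spaces, data, starting points and remaining parameters satisfying (C1)–(C4).

**Remark 3.1.** All three stepsizes satisfy
$$\inf\mu_n>0,\qquad\mu_n\|A^*v_n\|^2\le(2-\varepsilon')\|v_n\|^2\tag{3.2}$$
for some $\varepsilon'>0$. Indeed, (1.3) and (C4) give $\mu_n\ge\varepsilon/(2\max\{1,\|A\|^2\})$ and $\mu_n\|A^*v_n\|^2\le\rho_n(h_n+l_n)\le(4-\varepsilon)h_n$.

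**Theorem 3.1.**

(i) *All self-adaptive runs are bounded if and only if $M(q)=0$.*

(ii) *All self-adaptive runs satisfying (C5) converge strongly to $x^*$ if and only if $M(q)=0$ and $r_n\to0$.*

(iii) *For the capped stepsize, and also for the constant stepsize, all runs satisfying (C5) are bounded if and only if $M(r)=0$. They all converge strongly to $x^*$ if and only if $r_n\to0$.*

**Theorem 3.2.** *Suppose that $r_n\to0$. Fix $\tau,\gamma,\delta$ and $\rho\in(0,4)$, and put*
$$\kappa_n=\max\{0,\tau-b_n/\alpha_n\}.$$
*Consider the self-adaptive runs satisfying (C5) with $B=\tau I$ and $\rho_n\le\rho$. If $\rho M(\kappa)<2m$, they all converge strongly to $x^*$. If $\rho M(\kappa)>2m$, one of them is unbounded.*

We prove the positive assertions here. The counterexamples are constructed in Sections 4 and 5.

*Proof of the positive assertions.* Put
$$e_n=x_n-x^*,\qquad u_n=\mu_nA^*v_n,\qquad d_n=x_n-Sy_n,\qquad N_n=1+\|e_n\|.$$

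**Step 1: boundedness when $M(q)=0$.** For $x\in\Omega$, firm nonexpansiveness gives
$$\|v_n\|^2\le\langle A^*v_n,w_n-x\rangle.\tag{3.3}$$
Together with (3.2) and the firm nonexpansiveness of $\operatorname{prox}_{\lambda\mu_nf}$, this yields
$$\|y_n-x\|^2\le\|w_n-x\|^2-\varepsilon'\mu_n\|v_n\|^2-\|w_n-u_n-y_n\|^2.\tag{3.4}$$
In particular, $\|Sy_n-x^*\|\le\|e_n\|+\sigma_n$ and $\|d_n\|\le2\|e_n\|+\sigma_n$. From (1.4),
$$\|e_{n+1}\|\le\big(\beta_n+\gamma\delta\alpha_n+\|b_nI-\alpha_nB\|\big)\|e_n\|+C\alpha_n.\tag{3.5}$$
Since $\|b_nI-\alpha_nB\|^2\le b_n^2-2\tau\alpha_nb_n+\alpha_n^2\|B\|^2$, we have
$$\|b_nI-\alpha_nB\|\le\min\Big\{b_n-\tau\alpha_n+\frac{\alpha_n^2\|B\|^2}{2b_n},\ b_n+\alpha_n\|B\|\Big\}\le b_n-\tau\alpha_n+C\alpha_nq_n.$$
The factor in (3.5) is thus at most $1-m\alpha_n+C\alpha_nq_n$. Lemma 2.2 proves sufficiency in (i).

**Step 2: dissipation.** From now on assume (C5). Define
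$$R(x)=\|x-Sx\|+\|x-\operatorname{prox}_{\lambda f}x\|+\|(I-\operatorname{prox}_{\lambda g})Ax\|,$$
$$D_n=\|d_n\|^2+\|w_n-x^*\|^2-\|Sy_n-x^*\|^2+\sigma_n^2.$$
The function $R$ is Lipschitz and vanishes at $x^*$. Since $Sy_n-x^*=e_n-d_n$,
$$D_n\ge\|d_n\|^2,\qquad|D_n-2\langle d_n,e_n\rangle|\le C\sigma_nN_n.$$

By (3.2) and (3.4), each of $\sigma_n$, $\|v_n\|$, $\|u_n\|$ and $\|w_n-u_n-y_n\|$ is at most $C\sqrt{D_n}$. The optimality condition for $y_n$ gives
$$y_n=\operatorname{prox}_{\lambda f}\big(y_n+(w_n-u_n-y_n)/\mu_n\big),$$
so the same bound holds for $\|y_n-\operatorname{prox}_{\lambda f}y_n\|$. Consequently,
$$R(x_n)\le C\sqrt{D_n}.\tag{3.6}$$

There is $\vartheta\in(0,1)$ with $b_n\|d_n\|^2\le\vartheta D_n$. This is clear if $\inf\beta_n>0$. If $S$ is averaged, then $D_n-\|d_n\|^2$ dominates a fixed positive multiple of $\sigma_n^2+\|w_n-y_n\|^2+\|y_n-Sy_n\|^2$, and hence of $\|d_n\|^2$.

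Now $x_{n+1}-x_n=-b_nd_n-\alpha_n(Gx_n-Bd_n)$. With $c_0=(1-\sqrt\vartheta)/2$, we obtain
$$\begin{aligned}\|x_{n+1}-x_n\|&\le b_n\|d_n\|+C\alpha_nN_n,\\ \|x_{n+1}-x_n\|^2&\le(1-2c_0)b_nD_n+C\alpha_n^2N_n^2.\end{aligned}\tag{3.7}$$
Expanding $\|e_{n+1}\|^2$ and using the strong monotonicity of $G$ gives
$$\|e_{n+1}\|^2\le(1-2m\alpha_n)\|e_n\|^2-2\alpha_n\langle Gx^*,e_n\rangle+\Theta_n+o(\alpha_n)N_n,\tag{3.8}$$
where
$$\Theta_n=2\alpha_n\langle Bd_n,e_n\rangle-b_nD_n+\|x_{n+1}-x_n\|^2.$$

**Step 3: the term $\Theta_n$.** In each of the three cases below, we find $c>0$ and a bounded sequence $p_n\ge0$ with $M(p)<2m$ such that
$$\Theta_n\le-cb_nD_n+\alpha_n\big(p_n\|e_n\|^2+CR(x_n)^2+o(1)N_n^2\big).\tag{3.9}$$
We shall use
$$\|d_n\|\le\|x_n-Sx_n\|+\sigma_n+\|w_n-\operatorname{prox}_{\lambda\mu_nf}w_n\|+\|u_n\|.\tag{3.10}$$

*Case 1: $M(q)=0$.* If $\alpha_n\le b_n$, Young's inequality gives
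$$2\alpha_n\langle Bd_n,e_n\rangle\le c_0b_nD_n+C\alpha_nq_n\|e_n\|^2.$$
Otherwise $q_n=1$, and we use $\|d_n\|\le2\|e_n\|+\sigma_n$. By (3.7), the estimate (3.9) holds with $p_n=Cq_n$.

*Case 2: $\sup\mu_n<\infty$.* If $w'=\operatorname{prox}_{\lambda f}w$, then $w'=\operatorname{prox}_{\lambda\mu f}(w'+\mu(w-w'))$. Hence $\|w-\operatorname{prox}_{\lambda\mu f}w\|\le(2+\mu)\|w-w'\|$, and (3.10) gives $\|d_n\|\le C(R(x_n)+\sigma_n)$. By Young's inequality and (3.7), the estimate (3.9) holds with $p_n=m$.

*Case 3: the setting of Theorem 3.2, with $\rho M(\kappa)<2m$.* Condition (C4) implies $l_n\le Ch_n$. If $A^*v_n\ne0$, then (1.3) gives $\mu_n\le\frac\rho2(1+\|v_n\|^2/\|A^*v_n\|^2)$. By (3.3), $\|u_n\|\le\frac\rho2\|w_n-x^*\|+C\|v_n\|$. Thus (3.10) yields
$$\|d_n\|\le\tfrac\rho2\|e_n\|+C(R(x_n)+\sigma_n).$$
For any fixed $c\in(0,c_0]$, it follows that
$$D_n\le(\rho+c)\|e_n\|^2+CR(x_n)^2+o(1)N_n.$$
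Also $2\alpha_n\langle Bd_n,e_n\rangle\le\tau\alpha_nD_n+o(\alpha_n)N_n$. If $\tau\alpha_n\le c_0b_n$, then (3.9) follows from (3.7) for any $p_n\ge0$. Otherwise $\|x_{n+1}-x_n\|\le C\alpha_nN_n$, so
$$\Theta_n+cb_nD_n\le\alpha_n(\kappa_n+c\tau/c_0)D_n+o(\alpha_n)N_n^2.$$
We may therefore take $p_n=(\rho+c)(\kappa_n+c\tau/c_0)$ with $c$ small.

**Step 4: summation over an epoch.** Every remaining assertion assumes $M(r)=0$ or the stronger condition $r_n\to0$. Put
$$s_j=\|e_{n_j}\|^2,\quad W_j=N_{n_j},\quad\Delta_j=\sum_{n\in E_j}b_nD_n,\quad\pi_j=\sum_{n\in E_j}\alpha_n(p_n-2m).$$
By (3.5), $N_n\le CW_j$ for $n_j\le n\le n_{j+1}$. Since $b(E_j)\ge1$, some $n\in E_j$ has $D_n\le\Delta_j$. From (3.6), (3.7), the Cauchy–Schwarz inequality and the Lipschitz property of $R$, we get
$$\|x_n-x_{n_j}\|+R(x_n)\le C\big(\sqrt{\Delta_j}+a_jW_j\big)\qquad(n\in E_j).\tag{3.11}$$

Insert (3.9) in (3.8) and sum over $E_j$. Replacing $e_n$ by $e_{n_j}$ in the terms multiplied by $\alpha_n$ costs at most
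$$Ca_jW_j\big(\sqrt{\Delta_j}+a_jW_j\big)\le\tfrac c4\Delta_j+Ca_j^2W_j^2.$$
The terms containing $R(x_n)^2$ contribute at most $Ca_j\Delta_j+Ca_j^2W_j^2$. If $a_j$ is below a fixed positive constant, the term $-\frac c2\Delta_j$ therefore survives. Applying (3.11) once more, we find $c'>0$ such that
$$s_{j+1}\le(1+\pi_j)s_j-2a_j\langle Gx^*,e_{n_j}\rangle-c'R(x_{n_j})^2+(Ca_j+o(1))a_jW_j^2.\tag{3.12}$$
For the other $j$, (3.12) holds after enlarging $C$, since $a_j$ is bounded below and every term is $O(W_j^2)$.

**Step 5: conclusion.** Choose $\eta>0$ with $M(p)+3\eta<2m$. For large $j$, (3.12) implies
$$s_{j+1}\le(1+\pi_j+\eta a_j+Ca_j^2)s_j+Ca_j.$$
By (2.1) and Lemma 2.2, the run is bounded.

Suppose now that $r_n\to0$, so that $a_j\to0$. Then $s_{j+1}\le e^{\pi_j}s_j+a_j\zeta_j$, where
$$\zeta_j=-2\langle Gx^*,e_{n_j}\rangle-c'R(x_{n_j})^2/a_j+o(1).$$
We use a subsequence argument in the spirit of Maingé [9]. If $\zeta_j$ stayed above a positive number along a subsequence, then $R(x_{n_j})\to0$ along it. By Lemma 2.1, its weak cluster points would lie in $\Gamma$, contradicting (3.1). Hence $\limsup\zeta_j\le0$, and $s_j\to0$ by Lemma 2.2. Finally, (3.5) gives $\|e_n\|\le C(\sqrt{s_j}+a_j)$ on $E_j$, so $x_n\to x^*$. $\square$

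## 4. Divergence with a constant stepsize

In this section $f=0$, $H_2=\mathbb R$, $\|A\|=1$, $\theta_n=0$ and $\rho_n=2$. Then (1.3) gives $\mu_n=1$, so the examples apply to all three stepsizes.

**Proposition 4.1.** *If $r_n\not\to0$, some run in $\mathbb R$ does not converge to $x^*$. If $M(r)>0$, some run in $\mathbb R^2$ is unbounded. In both cases $S=I$.*

*Proof.* Let $g$ be the indicator of $\{0\}$, and let $A$ be the last coordinate.

For the first assertion take $B=I$, $\gamma=1$, $\psi\equiv1$ and $x_1=1$. Then $x^*=0$ and $x_{n+1}=\beta_nx_n+\alpha_n$. For an interval $[i,n)$ within an epoch,
$$\alpha([i,n))=x_n-x_i+\sum_{l=i}^{n-1}b_lx_l\le3\sup_{l\ge i}x_l.$$
Thus $x_n\to0$ forces all epochs to be finite and $a_j\to0$.

For the second assertion choose $\eta>0$ with $32\eta<M(r)$, and put $K=2304/\eta^3$. Take
$$B=(K+\tfrac12)I,\qquad\gamma\psi(\xi,\zeta)=\big(K\xi+\tfrac14\zeta+\tfrac12,\ K\zeta+\tfrac14\xi\big),$$
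with $\delta=\frac12$ and $\gamma=2K+\frac12$. The run $x_n=(\xi_n,\zeta_n)$ from $(1,1)$ satisfies
$$\xi_{n+1}=(1-\tfrac12\alpha_n)\xi_n+\tfrac14\alpha_n\zeta_n+\tfrac12\alpha_n,\qquad\zeta_{n+1}=(\beta_n+K\alpha_n)\zeta_n+\tfrac14\alpha_n\xi_n.$$
Hence $\xi_n\ge1$, $\zeta_n>0$ and $\xi_{n+1}\ge e^{-\alpha_n}\xi_n$.

Consider only indices so large that $\alpha_n\le\eta/6$. Call an interval $L=[i,i')$ *slow* if $\eta\le\alpha(L)\le2\eta$ and $b(L)\le\frac12$. Expand the recursion over a slow interval. All terms are nonnegative. Keep those that pass from $\xi$ to $\zeta$, take one factor $K\alpha_l$, and return to $\xi$. Their remaining factors have product at least $(1-\alpha(L)/2)(1-b(L))\ge\frac14$. Therefore
$$\frac{\xi_{i'}}{\xi_i}\ge\frac K{64}\sum_{\substack{l_1<l_2<l_3\\ l_1,l_2,l_3\in L}}\alpha_{l_1}\alpha_{l_2}\alpha_{l_3}\ge\frac K{64}\cdot\frac16\cdot\eta\cdot\frac{5\eta}6\cdot\frac{4\eta}6\ge3.$$

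Let $J$ be a late interval. For each epoch $E$ with $\alpha(E\cap J)\ge16\eta$, cut $E\cap J$ into pieces of mass in $[\eta,2\eta)$ and a remainder of mass less than $\eta$. Since $b(E)<2$, at most three pieces fail to be slow. The slow pieces thus carry at least half of the mass of $E\cap J$.

Let $\nu$ be the total number of slow pieces. On the other epochs contained in $J$ we have $r_n<16\eta$, and at most two further epochs meet $J$. Hence
$$\sum_J\alpha_nr_n\le4\eta\nu+16\eta\,\alpha(J)+32\eta.$$
The sums $\sum_J\alpha_n(r_n-32\eta)$ are unbounded above, so $\nu-\alpha(J)$ is unbounded above as well. Since $\log\xi_{\max J+1}\ge\nu-\alpha(J)$, the run is unbounded. $\square$

When $b_n/\alpha_n$ converges, each operator $B$ has its own stability threshold.

**Proposition 4.2.** *Let $b_n/\alpha_n\to\ell<\infty$, and fix $H_1\ne\{0\}$, $B$, $\gamma$ and $\delta$. All runs are bounded if $\|\ell I-B\|+\gamma\delta<\ell$. Some run is unbounded if $\|\ell I-B\|+\gamma\delta>\ell$. For self-adjoint $B$, the threshold is $\ell=(\|B\|+\gamma\delta)/2$.*

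*Proof.* The first assertion follows from (3.5) and Lemma 2.2.

For the second, choose unit vectors $\xi,\xi'$ and $\delta'\in(0,\delta]$ with $\langle(\ell I-B)\xi',\xi\rangle+\gamma\delta'>\ell$. By avoiding countably many values of $\delta'$, we may assume that none of the numbers
$$\phi_n=\beta_n+\gamma\delta'\alpha_n+\langle(b_nI-\alpha_nB)\xi',\xi\rangle$$
vanishes. Take $\psi=\delta'I$, $Ax=\langle x,\xi\rangle$, $Sx=(Ax)\xi'$, $g=|\cdot|$ and $\lambda=1$. Then $|Ax_n-Ay_n|\le1$, so $Ax_{n+1}=\phi_nAx_n+O(\alpha_n)$ uniformly in $x_1$.

For some $\eta>0$ we eventually have $\phi_n\ge1+\eta\alpha_n$. The products $\Pi_n=\phi_1\cdots\phi_n$ therefore satisfy $|\Pi_n|\to\infty$ and, by telescoping, $\sum\alpha_n/|\Pi_n|<\infty$. Thus $Ax_{n+1}/\Pi_n=Ax_1+O(1)$, and the run is unbounded when $|Ax_1|$ is large.

The last assertion follows because the spectrum of a self-adjoint $B$ lies in $[\tau,\|B\|]$ and contains $\|B\|$, while $\tau>\gamma\delta$. $\square$

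## 5. Divergence caused by the self-adaptive stepsize

We now construct the example that separates the two rows of the table.

**Theorem 5.1.** *Fix $\tau,\gamma,\delta$ and $\rho\in(0,4)$. Suppose that $M(r)=0$ and $\rho M(\kappa)>2m$. Then there is an unbounded self-adaptive run, in separable infinite dimensional spaces, with $B=\tau I$, $\rho_n=\rho$, $\theta_n=0$ and $f=0$. Moreover, $A$ is an isometry, $g$ is the indicator of a closed convex set, $S$ is linear and averaged, and $w_n\notin\Omega$ for all $n$.*

*Proof.* **Step 1: the data.** Let $H_1=\mathbb R^2\times\ell^2$, with points $x=(s,z,\xi)$ and $\xi=(\xi^j)_{j\ge1}$. Let $H_2=H_1\times\mathbb R$, with last coordinate $\omega$, and put $Ax=(x,0)$. Write $t=\rho/2$ and $\bar\xi=(2^{1-j})_{j\ge1}$. Define
$$S(s,z,\xi)=\big(0,0,((1-\epsilon_j)\xi^j)_j\big),\qquad\gamma\psi(s,z,\xi)=\big(0,\chi(s),\gamma\delta\xi+m\bar\xi\big).$$
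Let $g$ be the indicator of $Q=\bigcap_{j\ge0}K_j$, where
$$K_0=\{z\le\omega\},\qquad K_j=\{\eta_j(\xi^j-2^{-j})\le\omega\}\quad(j\ge1).$$
We shall choose $\epsilon_j\in(0,1)$, $\eta_j>0$ and a $\gamma\delta$-Lipschitz function $\chi$. For any such choice, $S$ is averaged, $\psi$ is a $\delta$-contraction and $0\in\Gamma$.

Whenever $v_n\ne0$, the inequalities in (C4) hold with $\varepsilon=\min\{\rho,4-\rho\}$, and
$$y_n=x_n-t\frac{\|v_n\|^2}{\|A^*v_n\|^2}A^*v_n.\tag{5.1}$$
If $v_n=Ax_n-P_{K_0}Ax_n$, this step changes only $z$. If $v_n=Ax_n-P_{K_j}Ax_n$ with $j\ge1$, it subtracts $t(\xi^j_n-2^{-j})$ from $\xi^j_n$ and changes nothing else. The latter displacement does not depend on $\eta_j$.

Put $Q_j=K_0\cap\dots\cap K_j$. The residual $Ax-P_{Q_j}Ax$ depends only on $z,\xi^1,\dots,\xi^j$, and is supported on these coordinates and $\omega$. It is a nonnegative combination of outer normals whose last coordinate is $-1$. Hence $P_{Q_j}Ax$ has a positive last coordinate whenever $Ax\notin Q_j$.

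**Step 2: a switch.** Start with $s_1=1$. Regardless of $y_n$,
$$s_{n+1}=\beta_ns_n,\qquad z_{n+1}=\beta_nz_n+\alpha_n\chi(s_n).$$
The sequence $\{s_n\}$ is strictly decreasing, so $\varrho_n=\min_{i\ne n}|s_i-s_n|>0$. Choose $0<\nu_n\le\alpha_n$ with
$$\nu_n+\nu_{n+1}\le\gamma\delta\alpha_n\varrho_n/2.$$
Given $Z\subset\{2,3,\dots\}$, prescribe $z_n=0$ on $Z$ and $z_n=\nu_n$ elsewhere. The values
$$\chi(s_n)=(z_{n+1}-\beta_nz_n)/\alpha_n$$
satisfy $|\chi(s_n)|\le\gamma\delta\varrho_n/2$. They define a $\gamma\delta$-Lipschitz function on $\{s_n\}$, which extends to $\mathbb R$ with the same constant. Thus the set $Z$ is at our disposal. All runs below start at $x_1=(1,\nu_1,\bar\xi)$.

**Step 3: one excursion at a time.** We choose integers $1=T_0<T_1<\cdots$, sets $Z_j\subset(T_{j-1},T_j)$, and the numbers $\epsilon_j,\eta_j$ recursively. The *$j$-th run* uses $Q_j$ in place of $Q$, the set $Z=Z_1\cup\dots\cup Z_j$, and $\epsilon_i=0$ for $i>j$. Denote its iterates and residuals by $x_n^{(j)}$ and $v_n^{(j)}$. We arrange that:

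(a) $v_n^{(j)}\ne0$ for all $n$;

(b) for $j\ge1$, $v_n^{(j)}=v_n^{(j-1)}$ whenever $n<T_j$ and $n\notin Z_j$;

(c) for $j\ge1$, the coordinate $\xi^j$ of $x^{(j)}_{T_j}$ exceeds $j$.

For $j=0$, (a) holds because $z_n>0$.

Suppose that the $(j-1)$-th run has been constructed. Let $X_n$ be the norm of its coordinates $(\xi_n^1,\dots,\xi_n^{j-1})$, with $X_n=0$ if $j=1$. By (3.4), the step (5.1) does not increase $\|x_n\|$. It changes only these coordinates and $z$, so after it these coordinates have norm at most $X_n+\nu_n$. With $\epsilon=\min\{1,\epsilon_1,\dots,\epsilon_{j-1}\}$, we get
$$X_{n+1}\le(\beta_n+\gamma\delta\alpha_n)X_n+(b_n+\tau\alpha_n)(1-\epsilon)(X_n+\nu_n)+m\alpha_n\|\bar\xi\|.$$
This implies (2.2). Lemma 2.3, applied with $p=t\kappa$, gives an interval $J=[T,T_j)$ with $T>T_{j-1}$ such that
$$m\alpha_n<1\ \text{ and }\ X_n\le2^{-j}\ \text{ on }J,\qquad\prod_{n\in J}\big(1+\alpha_n(t\kappa_n-m)\big)>j2^j.\tag{5.2}$$

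Put $Z_j=\{n\in J:\kappa_n>0\}$. Define $\xi^j_1=2^{1-j}$ and, for $n<T_j$,
$$\xi^j_{n+1}=(\beta_n+\gamma\delta\alpha_n)\xi^j_n+(b_n-\tau\alpha_n)(1-\epsilon_j)\big(\xi^j_n-t\mathbf 1_{Z_j}(n)\zeta_n\big)+m\alpha_n2^{1-j},\tag{5.3}$$
where $\zeta_n=\xi^j_n-2^{-j}$. If $\epsilon_j=0$, then $\zeta_n=2^{-j}$ for $n\le T$, and
$$\zeta_{n+1}=\big(1+\alpha_n(t\kappa_n-m)\big)\zeta_n+m\alpha_n2^{-j}\qquad(n\in J).$$
By (5.2), $\zeta_n>0$ for $n\le T_j$ and $\zeta_{T_j}>j$. Fix $\epsilon_j>0$ so small that these finitely many strict inequalities persist.

Let $\omega_n$ be the last coordinate of $P_{Q_{j-1}}Ax_n^{(j-1)}$. It is positive by (a). Choose $\eta_j>0$ with
$$\eta_j\zeta_n\le\omega_n\qquad(n<T_j).\tag{5.4}$$

We claim that, up to time $T_j$, the $j$-th run has the same coordinates $\xi^1,\dots,\xi^{j-1}$ as the preceding run, and its coordinate $\xi^j$ is given by (5.3). Assume this at a time $n<T_j$.

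*Case 1: $n\notin Z_j$.* The two runs have the same $z_n$, and hence the same residual with respect to $Q_{j-1}$. By (5.4), $P_{Q_{j-1}}Ax_n^{(j)}$ lies in $K_j$. It is therefore the projection onto $Q_j$. Thus $v_n^{(j)}=v_n^{(j-1)}$, and the claim holds at $n+1$.

*Case 2: $n\in Z_j$.* In the $j$-th run, $z_n=0$, and $\xi^i_n\le2^{-i}$ for $i<j$ by (5.2). The point $P_{K_j}Ax_n^{(j)}$ has a positive last coordinate, so it lies in $Q_j$ and is the projection onto $Q_j$. Hence (5.1) changes only $\xi^j$, by subtracting $t\zeta_n$.

In the preceding run, $z_n>0$, and $P_{K_0}Ax_n^{(j-1)}$ lies in $Q_{j-1}$ for the same reason. There (5.1) changes only $z$. Neither step affects $\xi^1,\dots,\xi^{j-1}$, so the claim again holds at $n+1$.

This proves (b), (c), and (a) for $n<T_j$. For $n\ge T_j$, (a) holds because $z_n>0$.

**Step 4: the final run.** Let $\{x_n\}$ be generated with $Q$, all the $\epsilon_j$, and $Z=\bigcup_jZ_j$. We show by induction on $n$ that $x_n$ and $x_n^{(j)}$ share the coordinates $s,z,\xi^1,\dots,\xi^j$ whenever $n\le T_j$.

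Assume this at time $n$. For all $j$ with $T_j>n$, we have $Ax_n-P_{Q_j}Ax_n=v_n^{(j)}$. By (b), this vector is independent of such $j$. The common projection lies in every $Q_j$, so it equals $P_QAx_n$. Hence $v_n=v_n^{(j)}\ne0$, and the assertion holds at $n+1$.

By (c), $\|x_{T_j}\|>j$ for every $j\ge1$. $\square$

*Completion of the proofs of Theorems 3.1 and 3.2.* The mappings $S$ in Proposition 4.1 and Theorem 5.1 are averaged, so these runs satisfy (C5). Theorem 5.1 gives the negative assertion of Theorem 3.2. Proposition 4.1 gives necessity in (iii), and the necessity of $r_n\to0$ in (ii).

It remains to find an unbounded self-adaptive run when $M(q)>0$. If $M(r)>0$, use Proposition 4.1. Suppose that $M(r)=0$. For every $\tau>0$,
$$q_n\le\frac2\tau(1+\kappa_n),$$
because either $\alpha_n/b_n\le2/\tau$ or $\kappa_n>\tau/2$. Thus $M(\kappa)>0$ for large $\tau$. Choose $\gamma,\delta$ with $0<\tau-\gamma\delta<M(\kappa)$, and apply Theorem 5.1 with $\rho=2$. $\square$

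**Remark 5.1.** None of the counterexamples visits $\Omega$, so they do not depend on our convention for $w_n\in\Omega$. They use no inertia, which [7] permits through $\sigma_n=0$. We have not treated equality in the thresholds of Theorem 3.2 and Proposition 4.2, or convergence without (C5).

## 6. Examples

Let $\alpha_n=1/(n+1)$. All the weights below satisfy $\inf\beta_n>0$ and are allowed in [7].

**Example 6.1.** Take $\beta_n=n/(n+1)$. Then $q_n=r_n=1$. By Proposition 4.2, there is an unbounded run on the real line with $B=3I$. Theorem 3.1 of [7] therefore needs an additional hypothesis.

In the remaining examples, $\beta_n=1-\alpha_n^2$ on a set $P\subset\mathbb N$, and $\beta_n=\frac12$ elsewhere. Then $M(q)=M(\mathbf 1_P)$ and $M(\kappa)=\tau M(\mathbf 1_P)$.

**Example 6.2.** Let $P$ be the set of even integers. Each epoch has at most four elements, so $r_n\to0$. Every run with a constant or capped stepsize converges strongly to $x^*$.

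On the other hand, $M(\mathbf 1_P)=\frac12$. For $B=\tau I$ and $\rho_n=\rho\in(0,4)$, the critical value in Theorem 3.2 is
$$\rho=4\Big(1-\frac{\gamma\delta}\tau\Big).$$
Below it every self-adaptive run converges strongly, and above it some run is unbounded. In particular, blow-up occurs with $B=I$, $\gamma=1$, $\delta=\frac23$ and $\rho=2$. Any fixed cap on $\mu_n$, however large, restores strong convergence and still requires no knowledge of $\|A\|$.

**Example 6.3.** Let $P$ be the set of primes. Late epochs have at most four elements, so $r_n\to0$. Each interval $[2^i,2^{i+1})$ has mass at least $\frac12$, while the mass of its primes tends to zero. Thus $M(q)=0$, and every run converges strongly. This holds although $\alpha_n/(1-\beta_n)\to\infty$ along a set of infinite mass.

**Example 6.4.** Let $P=\bigcup_{i\ge1}[2^{i^2},2^{i^2+1})$. The blocks have bounded mass and the masses of the gaps tend to infinity, so $M(q)=0$. Each block has mass at least $\frac12$ and meets at most two epochs, so $r_n\not\to0$. Every run is bounded, but some run fails to converge to $x^*$. Together with Example 6.2, this shows that the two conditions in Theorem 3.1(ii) are independent.
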